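# On concave maps in mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational relation; Variational inclusion; Concave set-valued map; Fixed point; KKM maps

**Abstract.** We ask whether concavity of a set-valued map can replace the KKM property in the inclusion problem of Balaj and Luc. For maps with nonempty closed values between finite-dimensional compact convex sets, it can exactly when one of the two sets has dimension at most one. Nevertheless, every concave map with nonempty closed values from such a set into itself has a fixed point. The map need not be continuous, and its values need not be convex or connected. For concave maps with closed graph we extend the fixed point theorem to two classes of infinite-dimensional compact convex sets, and we solve a mixed problem of Perron–Frobenius type which covers all finite-dimensional cones with compact base.

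## 1. Introduction

Let $X$ and $Y$ be nonempty convex sets, and consider set-valued maps $Q_1,Q_2,U:X\rightrightarrows Y$ and $W:Y\rightrightarrows X$. Balaj and Luc [1] solved mixed variational relation problems by reducing them to the following inclusion problem:

(VI) Find $\bar x\in X$ such that

(i) $\bar x\in W\circ Q_1(\bar x)$;

(ii) $Q_2(\bar x)\subseteq U(\bar x)$.

Their first existence theorem for (VI) requires $W$ to have the KKM property. Every map with nonempty values and convex graph has this property [1, Proposition 4(i)]. For auxiliary maps, the same paper also uses the opposite of convexity. A map $W$ is *concave* if

$$W(\lambda y_1+(1-\lambda)y_2)\subseteq\lambda W(y_1)+(1-\lambda)W(y_2)\quad\text{for all }y_1,y_2\in Y,\ \lambda\in(0,1).\tag{1}$$

By induction, (1) extends to all finite convex combinations. It is natural to ask whether the map $W$ in (VI) may itself be concave. *Do concave maps have the KKM property? If not, do they still have fixed points?*

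Unlike convexity, concavity says nothing about the shape of a single value, and it does not force continuity.

**Example 1.** For any family $\mathcal A$ of affine maps, $W(y)=\{Ay:A\in\mathcal A\}$ is concave. In particular every constant set-valued map is concave. Concavity is preserved by sums, Cartesian products and compositions with affine maps.

**Example 2.** Let $Y$ be the closed unit disc. Put $W(y)=\{0\}$ in the open disc, and for $|y|=1$ let $W(y)$ be any closed subset of $Y$ containing $0$. Then $W$ is concave, but in general it is neither upper nor lower semicontinuous.

We answer both questions for maps with nonempty closed values between finite-dimensional compact convex sets. Concavity implies the KKM property if and only if $\min\{\dim X,\dim Y\}\le1$ (Theorem 6). Yet concave self-maps have fixed points in every finite dimension (Theorem 9).

To our knowledge these questions have not been considered before. Work on concave maps has dealt mainly with regularity, see [2–4]. The topological fixed point theorems of Kakutani [5] and Eilenberg and Montgomery [6] were extended to maps with the KKM property by Chang and Yen [7], and to better admissible maps by Park [8]. We construct a concave map with compact graph that lies outside both classes, so these theorems do not cover ours. The metric theorems of Nadler [9] and Lim [10] allow nonconvex values, but they require a Lipschitz condition, which fails in Example 2.

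Our existence proofs borrow two ideas from Perron–Frobenius theory. One is Wielandt's extremal argument [11]; see [12,13] for the corresponding formula for single-valued nonlinear maps. The other is the construction of a horofunction from approximate fixed points, used for single-valued nonexpansive maps by Gaubert and Vigeral [14] and Lemmens et al. [15]. We show that concavity supplies the monotonicity these arguments need. Concavity also passes to faces, and this allows us to dispense with continuity.

Section 2 treats the KKM property and problem (VI). In Section 3 we prove the fixed point theorem and solve a mixed eigenvalue problem. Consequences, including infinite-dimensional ones, are given in Section 4. The last section examines the weaker, two-map form of concavity introduced in [1].

## 2. Variational inclusions and the KKM property

In this section $X$ and $Y$ are nonempty convex subsets of Euclidean spaces. The fibers of a map $U:X\rightrightarrows Y$ are the sets $U^{-1}(y)=\{x\in X:y\in U(x)\}$.

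**Definition 1** (see [1,7]). Let $\Gamma,W:Y\rightrightarrows X$.

(a) $\Gamma$ is *$W$-KKM* if $W(\operatorname{co}D)\subseteq\Gamma(D)$ for each finite set $D\subseteq Y$.

(b) $W$ has the *KKM property* if, for each $W$-KKM map $\Gamma$, the sets $\operatorname{cl}\Gamma(y)$, $y\in Y$, have the finite intersection property.

The maps in (a) are called $W$-KKM(a) in [1]. We shall use three facts.

(F1) An upper semicontinuous map with nonempty compact convex values has the KKM property [1, Proposition 4(iii)]. This includes continuous single-valued maps.

(F2) If the restriction of $W$ to each polytope in $Y$ has a submap with the KKM property, then $W$ has the KKM property. This is immediate from the definition.

(F3) A finite convex function on a polytope is upper semicontinuous [16, Theorem 10.2].

For compact sets, the existence theorem of Balaj and Luc takes the following form.

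**Theorem 3** ([1, Theorem 5]). *Let $X$ and $Y$ be compact and suppose that:*

(i) *the fixed point set of $W\circ Q_1$ is compact;*

(ii) *$Q_2$ has nonempty values and open fibers, and $\operatorname{co}Q_2(x)\subseteq Q_1(x)$ for all $x\in X$;*

(iii) *$U^{-1}$ is $W$-KKM and has closed values.*

*If $W$ has the KKM property, then* (VI) *has a solution.*

We begin with the low-dimensional cases.

**Lemma 4.** *Let $X$ and $Y$ be compact with $\min\{\dim X,\dim Y\}\le1$. Then every concave map $W:Y\rightrightarrows X$ with nonempty closed values has a continuous selection on each polytope $\Pi\subseteq Y$.*

**Proof.** Suppose first that $X\subseteq\mathbb R$. By (1), the bounded function $g(y)=\max W(y)$ is convex on $\Pi$. Its lower semicontinuous hull $\bar g$ is continuous by (F3). Fix $c$ in the relative interior of $\Pi$. By [16, Theorem 7.5],

$$\bar g(y)=\lim_{t\downarrow0}g((1-t)y+tc).$$

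Since $g((1-t)y+tc)\in(1-t)W(y)+tX$ and $W(y)$ is compact, we get $\bar g(y)\in W(y)$.

Now suppose that $\dim Y\le 1$. The case of a point being trivial, let $Y=[-1,1]$ and put $d=\operatorname{diam}X$. Let $0\le s<t\le1$ and $z\in W(s)$. Writing $s$ as a convex combination of $t$ and $-1$, we find $z'\in W(t)$ and $k\in W(-1)$ with $(1+t)z=(1+s)z'+(t-s)k$. Hence

$$\operatorname{dist}(z,W(t))\le d\,(t-s).\tag{2}$$

Fix $z_0\in W(0)$. For each $n$, repeated use of (2) gives a piecewise affine $d$-Lipschitz map $w_n:[0,1]\to X$ with $w_n(0)=z_0$ and $w_n(i2^{-n})\in W(i2^{-n})$ for all $i$. A subsequence converges uniformly to a map $w$, and $w(s)\in W(s)$ for every dyadic $s$. Letting dyadic $s$ increase to $t$ in (2) gives $w(t)\in W(t)$ for all $t\in[0,1]$. The same construction on $[-1,0]$, starting from $z_0$, completes the selection. □

For the planar case we identify $\mathbb R^2$ with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. Let $A$ be the set of sixth roots of unity. For any $y,w\in\mathbb C$ there is $b\in A$ with

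$$\langle by,w\rangle\ge|y||w|\cos30^\circ.\tag{3}$$

The union of the six unit discs with centres $ay$, $a\in A$, is a concave map of $y$ by Example 1. We show that it stays concave when a small fixed disc is removed.

**Proposition 5.** *Let $R\ge3$ and $r=1/(100R)$. On the disc $|y|\le R$, the map*

$$G(y)=\{z\in\mathbb C:\ |z|\ge r\ \text{ and }\ |z-ay|\le1\text{ for some }a\in A\}$$

*is concave, with nonempty values and compact graph.*

**Proof.** Only concavity needs proof. Let $y=\lambda y_1+\mu y_2$ with $\lambda,\mu>0$ and $\lambda+\mu=1$, and let $z\in G(y)$. Choose $a\in A$ minimizing $|z-ay|$, and put

$$\xi=z-ay,\qquad z_i=ay_i+\xi\quad(i=1,2).$$

Then $|\xi|\le1$ and $z=\lambda z_1+\mu z_2$. If $|z_1|\ge r$ and $|z_2|\ge r$, we are done. By symmetry we may therefore assume $|z_1|<r$. Then $|y_1|<1+r$ and $|z_2|>r$, so that $z_2\in G(y_2)$. Set

$$\tau=\mu/\lambda,\qquad\varphi(k)=(z-\mu k)/\lambda=z_1-\tau(k-z_2).$$

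We have to find $k\in G(y_2)$ with $\varphi(k)\in G(y_1)$.

*Case 1: $\mu\ge3r$.* We first check that $G(y_1)$ contains the circle $|w|=2r$. Put $s=|y_1|$. Given $w$ on this circle, (3) yields $b\in A$ with

$$|w-by_1|^2\le4r^2-2\sqrt3\,rs+s^2.$$

The right side is convex in $s$. It equals $4r^2\le1$ at $s=0$, and it equals $1-(2\sqrt3-2)r+(5-2\sqrt3)r^2\le1$ at $s=1+r$. Hence $w\in G(y_1)$.

The set $S=\{k:|k-ay_2|\le1,\ |k|\ge r\}$ lies in $G(y_2)$ and contains $z_2$. It is connected: each of its points can be moved radially away from $0$, within $S$, to the circle $|k-ay_2|=1$, and this circle meets $S$ in a connected set.

The set $S$ also contains both ends of a diameter of that circle orthogonal to $ay_2$. One end, $k'$, satisfies $|k'-z_2|\ge1$, so $|\varphi(k')|\ge\tau-|z_1|>2r$. As $|\varphi(z_2)|<r$, some $k\in S$ has $|\varphi(k)|=2r$. This $k$ is as required.

*Case 2: $\mu<3r$.* Here $\lambda>0.99$ and

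$$\tau R<0.031,\qquad|z|\le r+3r(R+1)\le0.05.$$

If $\langle k,z\rangle\le0$, then $|\varphi(k)|\ge|z-\mu k|\ge|z|\ge r$. In particular $\langle z_2,z\rangle>0$. Since $\varphi(k)-ay_1=\xi-\tau(k-z_2)$, it suffices to find $k\in G(y_2)$ such that

$$\langle k,z\rangle\le0\quad\text{and}\quad|\xi-\tau(k-z_2)|\le1.\tag{4}$$

If $|\xi|\le1/2$, take $k=-z_2$. It belongs to $G(y_2)$ because $-A=A$, and (4) holds because $1/2+2\tau(R+1)<1$.

Suppose that $|\xi|>1/2$. Since $-ay=\xi-z$ and $|z|\le|\xi|/10$, we have $y\ne0$, and the angle between $\xi$ and $-ay$ is less than $15^\circ$. By the choice of $a$, the angle between $z$ and $ay$ is at most $30^\circ$. So the angle between $\xi$ and $-z$ is at most $45^\circ$. Consequently $\langle k,z\rangle\le0$ for every $k$ in the convex cone

$$K=\{k:\langle k,\xi\rangle\ge|k||\xi|\cos45^\circ\}.$$

Thus $z_2=ay_2+\xi\notin K$, and therefore $ay_2\notin K$.

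By (3), choose $b\in A$ with $\langle by_2,\xi\rangle\ge|y_2||\xi|\cos30^\circ$, and put $k=by_2+\xi$. Then $k\in K$, and $k\in G(y_2)$ since $|k|\ge|\xi|>r$. The vector $v=k-z_2=(b-a)y_2$ satisfies $|v|\le2|y_2|$ and

$$2\langle v,\xi\rangle\ge2(\cos30^\circ-\cos45^\circ)|y_2||\xi|\ge0.15\,|y_2|.$$

Hence $|\xi-\tau v|^2\le1-\tau|y_2|(0.15-4\tau R)\le1$, which proves (4). □

We can now answer the first question.

**Theorem 6.** *For nonempty compact convex subsets $X$, $Y$ of Euclidean spaces, the following are equivalent:*

(a) *$\min\{\dim X,\dim Y\}\le1$;*

(b) *every concave map $W:Y\rightrightarrows X$ with nonempty closed values has the KKM property;*

(c) *problem* (VI) *has a solution whenever $W$ is such a map and conditions* (i)–(iii) *of Theorem 3 hold.*

**Proof.** The implication (a)⇒(b) follows from Lemma 4, (F1) and (F2). Theorem 3 gives (b)⇒(c). It remains to disprove (c) when both dimensions are at least two.

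Choose an affine map $p:Y\to\mathbb C$ whose image contains the disc $|w|\le3$, and let $R=\max_Y|p|$. Choose an injective affine map $q$ from the disc $|z|\le R+1$ into $X$. With $G$ as in Proposition 5, the map $W=q\circ G\circ p$ is concave, with nonempty values and compact graph.

For $z\ne0$ put $f(z)=3e^{i\pi/6}z/|z|$. If $w=f(z)$, then $|w|=3$ and $z$ makes an angle of at least $30^\circ$ with each $aw$, $a\in A$. Hence $|z-aw|\ge3/2$ for all $a\in A$, and $z\notin G(w)$. By compactness there is $\delta>0$ such that

$$|f(z)-w|\ge\delta\quad\text{whenever }z\in G(w).\tag{5}$$

Define a map with compact values by

$$\Gamma(y)=q\big(\{z:\ r\le|z|\le R+1,\ |f(z)-p(y)|\ge\delta\}\big).$$

We claim that $\Gamma$ is $W$-KKM. Let $D\subseteq Y$ be finite, $y\in\operatorname{co}D$ and $z\in G(p(y))$. If $q(z)\notin\Gamma(D)$, then the open disc with centre $f(z)$ and radius $\delta$ contains $p(D)$, and hence $p(y)$. This contradicts (5).

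On the other hand $\bigcap_{y\in Y}\Gamma(y)=\emptyset$, because $q(z)\notin\Gamma(y)$ when $p(y)=f(z)$.

Now take $Q_1(x)=Q_2(x)=Y$ and $U^{-1}=\Gamma$. The fixed point set of $W\circ Q_1$ is the compact set $W(Y)$, so (i)–(iii) hold. A solution of (VI) would belong to every $\Gamma(y)$, so there is none. □

**Remark 1.** The map $W$ just constructed lacks the KKM property, so it has no continuous selection. It may be taken to be a self-map, since $X=Y$ is allowed.

Recall that $W$ is *better admissible* [8] if $g\circ W$ has a fixed point in $\Pi$ for every polytope $\Pi\subseteq Y$ and every continuous $g:W(\Pi)\to\Pi$. When $X=Y$ is a polygon, (5) shows that this fails for $\Pi=Y$ and $g=p^{-1}\circ f\circ q^{-1}$.

## 3. Existence of solutions to concave inclusions

Since the KKM method is unavailable, we work with an order instead. Let $E$ be a real vector space, $e$ a linear functional on $E$, and $Y$ a nonempty convex subset of $\{x\in E:e(x)=1\}$. Any convex set can be placed in this position by the embedding $y\mapsto(1,y)$. Put

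$$C=\{ty:\ t\ge0,\ y\in Y\},$$

and write $x\le x'$ when $x'-x\in C$. Every $x\in C$ has the form $e(x)c$ with $c\in Y$.

**Definition 2.** Let $C^\circ$ be the set of $x\in E$ for which there is $\kappa>0$ with $\kappa y\le x$ for all $y\in Y$. The points of $Y^\circ=Y\cap C^\circ$ are called *central*.

Equivalently, $y_0\in Y$ is central if there is $t>0$ with $y_0+t(y_0-y)\in Y$ for all $y\in Y$. A centre of symmetry is central, and so is an interior point of a bounded convex set in a normed space. If $Y$ is compact and spans a finite-dimensional space $E$, then $C$ is closed, $C^\circ=\operatorname{int}C$, and $Y^\circ$ is the relative interior of $Y$.

**Lemma 7.** *Let $P:Y\rightrightarrows C$ be concave. If $y,y'\in Y$, $y'\le My$ and $z\in P(y)$, then there is $z'\in P(y')$ with $z'\le Mz$.*

**Proof.** Applying $e$ gives $M\ge1$, and $My=y'+(M-1)c$ for some $c\in Y$. If $M=1$, take $z'=z$. Otherwise (1) gives $Mz=z'+(M-1)k$ with $z'\in P(y')$ and $k\in P(c)\subseteq C$. □

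We associate with $P$ the Collatz–Wielandt number

$$\rho=\inf\{\lambda:\ z\le\lambda y\text{ for some }y\in Y^\circ\text{ and }z\in P(y)\}.\tag{6}$$

The next lemma uses no topology on $E$. As in Wielandt's argument, an inequality $z\le\lambda y$ that is far from equality can be improved by applying the map once more.

**Lemma 8.** *Suppose that $Y^\circ\ne\emptyset$, and let $P:Y\rightrightarrows C$ be concave with nonempty values. Then $0\le\rho<\infty$, and there are sequences $y_j\in Y^\circ$, $z_j\in P(y_j)$ and $\lambda_j>0$ such that*

$$z_j\le\lambda_jy_j,\qquad\lambda_j\to\rho,\qquad e(z_j)\to\rho.$$

**Proof.** Fix $y_0\in Y^\circ$ and $\gamma>0$ with $y\le\gamma y_0$ for all $y\in Y$. Any $z\in P(y_0)$ satisfies $z\le\gamma e(z)y_0$, so $\rho<\infty$. Applying $e$ in (6) shows that $\rho\ge0$.

For $\varepsilon>0$, call a triple $(y,z,\lambda)$ *admissible* if

$$y\in Y,\qquad z\in P(y),\qquad z+\varepsilon y_0\le\lambda y.$$

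Let $\rho_\varepsilon$ be the infimum of $\lambda$ over admissible triples. In such a triple $\lambda\ge\varepsilon$ and $y$ is central, so $\rho\le\rho_\varepsilon$. Conversely, let $y,z,\lambda$ be as in (6), and choose $\gamma'$ with $y_0\le\gamma'y$. Then $(y,z,\lambda+\varepsilon\gamma')$ is admissible. Hence $\rho_\varepsilon$ is finite, and $\rho_\varepsilon\to\rho$ as $\varepsilon\downarrow0$.

Let $(y,z,\lambda)$ be admissible, and put

$$m=e(z)+\varepsilon,\qquad y'=(z+\varepsilon y_0)/m\in Y.$$

Then $m\le\lambda$ and $y'\le(\lambda/m)y$. By Lemma 7 there is $z'\in P(y')$ with

$$mz'\le\lambda z=\lambda my'-\lambda\varepsilon y_0.$$

Since $y'\le\gamma y_0$, it follows that

$$z'+\varepsilon y_0\le\lambda y'-\frac{\varepsilon(\lambda-m)}{m}\,y_0\le\Big(\lambda-\frac{\varepsilon(\lambda-m)}{\gamma m}\Big)y'.$$

The last coefficient is at least $\rho_\varepsilon$ by the definition of $\rho_\varepsilon$. Therefore

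$$0\le\lambda-m\le\gamma\lambda(\lambda-\rho_\varepsilon)/\varepsilon.\tag{7}$$

For $\varepsilon=1/j$, choose an admissible triple $(y_j,z_j,\lambda_j)$ with $\lambda_j\le\rho_\varepsilon+\varepsilon^2$. Then $\lambda_j\to\rho$, and (7) gives $0\le\lambda_j-e(z_j)\le(1+\gamma\lambda_j)/j$. □

We come to the main result.

**Theorem 9.** *Let $Y$ be a nonempty compact convex subset of $\mathbb R^n$. Every concave map $W:Y\rightrightarrows Y$ with nonempty closed values has a fixed point.*

**Proof.** We use induction on $\dim Y$, the case of a point being trivial. Place $Y$ in the position described above, with $E$ its linear span, and apply Lemma 8 to $W$. Since $e(z_j)=1$, we have $\rho=1$. Thus

$$y_j\in\operatorname{int}C,\qquad z_j\in W(y_j),\qquad z_j\le\lambda_jy_j,\qquad\lambda_j\to1.$$

We may assume that $y_j\to\bar y\in Y$. As $\lambda_jy_j-z_j\in(\lambda_j-1)Y$, also $z_j\to\bar y$.

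*Case 1: $\bar y\in\operatorname{int}C$.* Let $M>1$. Since $My_j-\bar y\to(M-1)\bar y\in\operatorname{int}C$, we have $\bar y\le My_j$ for large $j$. Lemma 7 gives $w_j\in W(\bar y)$ and $c_j\in Y$ with $Mz_j-w_j=(M-1)c_j$. Hence

$$\|w_j-z_j\|\le(M-1)\operatorname{diam}Y.$$

Letting $j\to\infty$ and then $M\downarrow1$, we obtain $\operatorname{dist}(\bar y,W(\bar y))=0$. So $\bar y\in W(\bar y)$.

*Case 2: $\bar y\notin\operatorname{int}C$.* We construct a proper face of $Y$ on which the induction hypothesis applies. For $x\in E$ put

$$M_j(x)=\min\{t\ge0:\ x\le ty_j\}.$$

The minimum exists because $C$ is closed and $y_j\in\operatorname{int}C$. Each $M_j$ is sublinear and nondecreasing, and $M_j(y_j)=1$.

Fix $y_0\in Y^\circ$. Then $M_j(y_0)\to\infty$, for otherwise $y_0\le t\bar y$ for some $t>0$, which would put $\bar y$ in $\operatorname{int}C$. Let $N_j=M_j/M_j(y_0)$. There is a constant $L$ with $x\le L\|x\|y_0$ for all $x\in E$. Hence $0\le N_j(x)\le L\|x\|$, and by sublinearity $N_j$ is $L$-Lipschitz.

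Passing to a subsequence, we may assume that $N_j$ converges uniformly on $Y$ to a continuous convex function $N\ge0$. We have

$$N(y_0)=1,\qquad N(\bar y)=\lim_jN_j(y_j)=0.$$

So $F=\{y\in Y:N(y)=0\}$ is a nonempty compact convex set different from $Y$.

The set $F$ is a face of $Y$. Indeed, let $y=ty'+(1-t)y''\in F$ with $y',y''\in Y$ and $0<t<1$. Then $ty'\le y$, so $tN_j(y')\le N_j(y)\to0$. Thus $y'\in F$, and likewise $y''\in F$. Being a proper face, $F$ has smaller dimension than $Y$.

Next we show that $W(y)\cap F\ne\emptyset$ for each $y\in F$. Since $y\le M_j(y)y_j$, Lemma 7 gives $w_j\in W(y)$ with

$$w_j\le M_j(y)z_j\le\lambda_jM_j(y)y_j.$$

Hence $N_j(w_j)\le\lambda_jN_j(y)\to0$. All the $w_j$ lie in the single compact set $W(y)$, and any cluster point belongs to $W(y)\cap F$.

Finally, the map $y\mapsto W(y)\cap F$ is concave on $F$. Indeed, when (1) represents a point of the face $F$ as a proper convex combination of two points of $Y$, both points lie in $F$. By the induction hypothesis this map has a fixed point, which is a fixed point of $W$. □

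**Remark 2.** Closedness of the values cannot be dropped. On $Y=[0,1]$ let $W(y)=(0,1)\setminus\{y\}$. The right side of (1) always equals $(0,1)$, so $W$ is concave, but it has no fixed point.

Lemma 8 also solves a mixed problem, in which one relation is required at some point and a second one at all points. For $P:Y\rightrightarrows C$ consider:

(E) Find $\bar\lambda\ge0$ and $\bar y\in Y$ such that

(i) $\bar\lambda\bar y-z=0$ for some $z\in P(\bar y)$;

(ii) $\bar\lambda y-z\notin C^\circ$ for all $y\in Y$ and all $z\in P(y)$.

When $Y$ is the standard simplex and $P$ is given by a nonnegative matrix, the Perron root and a Perron vector solve (E).

**Theorem 10.** *Assume that $E$ is a Hausdorff topological vector space and that:*

(i) *$Y$ is compact and has a central point;*

(ii) *$P:Y\rightrightarrows C$ is concave, with nonempty values and closed graph.*

*Then* (E) *has a solution in which $\bar\lambda$ is the number $\rho$ defined by* (6).

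**Proof.** Take the sequences of Lemma 8. For suitable $c_j\in Y$,

$$z_j-\rho y_j=(\lambda_j-\rho)y_j-(\lambda_j-e(z_j))c_j.$$

The right side tends to $0$, since the compact set $Y$ is bounded. A subnet of $(y_j)$ converges to some $\bar y\in Y$, and along it $z_j\to\rho\bar y$. As the graph is closed, $\rho\bar y\in P(\bar y)$.

Suppose that $\rho y-z\in C^\circ$ for some $y\in Y$ and $z\in P(y)$. Then there is $\kappa>0$ with $\kappa y'\le\rho y-z\le\rho y$ for all $y'\in Y$. Hence $\rho>0$ and $y$ is central. Taking $y'=y$ gives $z\le(\rho-\kappa)y$, contrary to (6). □

## 4. Particular cases

By Theorem 6, problem (VI) may be unsolvable for a concave map $W$. Its first relation, however, can be satisfied when both maps in it are concave.

**Corollary 11.** *Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces. If $W:Y\rightrightarrows X$ and $Q_1:X\rightrightarrows Y$ are concave with nonempty closed values, then $\bar x\in W\circ Q_1(\bar x)$ for some $\bar x\in X$.*

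**Proof.** Apply Theorem 9 to the concave map $(x,y)\mapsto W(y)\times Q_1(x)$ on $X\times Y$. □

We turn to infinite dimensions.

**Corollary 12.** *Let $Y$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $W:Y\rightrightarrows Y$ be concave, with nonempty values and closed graph. Then $W$ has a fixed point under either of the following conditions:*

(i) *$Y$ has a central point;*

(ii) *for each neighbourhood $V$ of $0$ there is a continuous affine map $T:Y\to Y$ with finite-dimensional range such that $Ty-y\in V$ for all $y\in Y$.*

**Proof.** Under (i), embed $Y$ as in Section 3. Theorem 10 gives $\rho\bar y\in W(\bar y)\subseteq Y$, and applying $e$ shows that $\rho=1$.

Under (ii), Theorem 9 applies to $T\circ W$ on $T(Y)$. It gives $y\in Y$ and $z\in W(y)$ with $y=Tz$, so that $y-z\in V$. The compact set $\{y-z:y\in Y,\ z\in W(y)\}$ thus meets every neighbourhood of $0$, and so it contains $0$. □

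Condition (i) covers all symmetric compact convex sets, such as dual unit balls in the weak* topology.

Condition (ii) covers the set of Radon probability measures on any compact Hausdorff space, again in the weak* topology. Given finitely many continuous functions, choose a finite partition of unity $(\phi_i)$ such that each function has small oscillation on the support of each $\phi_i$. Then take $T\nu=\sum_i\big(\int\phi_i\,d\nu\big)\delta_{s_i}$, with $s_i$ in the support of $\phi_i$.

We have not been able to decide whether Corollary 12 holds without (i) and (ii). In contrast with Theorem 9, the closed graph assumption is needed here, as a classical shift shows.

**Example 13.** Let $Y=\{y\in\mathbb R^{\mathbb N}:y_i\ge0,\ \sum_i y_i\le1\}$ with the product topology. Truncations show that (ii) holds. The affine map $y\mapsto(1-\sum_i y_i,\,y_1,\,y_2,\dots)$ sends $Y$ into itself. A fixed point would have all coordinates equal, hence zero, but $0$ is not fixed.

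By (1), each value of a concave map on a simplex is covered by the simplices whose vertices are chosen from the values at the vertices. Conversely, a point interior to all of these simplices is attained.

**Corollary 14.** *Let $Y$ be convex, let $P:Y\rightrightarrows\mathbb R^m$ ($m\ge1$) be concave with nonempty compact values, and let $y_0,\dots,y_m\in Y$. Suppose that*

$$v\in\operatorname{int}\operatorname{co}\{k_0,\dots,k_m\}\quad\text{for every choice of }k_i\in P(y_i).$$

*Then $v\in P(\bar y)$ for some $\bar y\in\operatorname{co}\{y_0,\dots,y_m\}$.*

**Proof.** We may take $v=0$. The hypothesis says that each nonzero linear functional is positive on the whole of some $P(y_i)$. It therefore persists for the compact sets $K_i=\operatorname{co}P(y_i)$. So for any $k_i\in K_i$, the coefficients of a nontrivial linear relation among $k_0,\dots,k_m$ are all positive or all negative. Consequently

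$$0\notin\operatorname{co}\Big((-K_i)\cup\bigcup_{j\ne i}K_j\Big)\qquad(i=0,\dots,m).$$

By separation there is a linear functional $u_i$ that is negative on $K_i$ and positive on every $K_j$ with $j\ne i$.

Let $\sum_i\beta_iu_i=0$ be a nontrivial relation. After a change of sign, $I=\{i:\beta_i>0\}$ is nonempty. We claim that $I$ contains all indices. If not, take $k_j\in K_j$ and $\alpha_j>0$ with $\sum_j\alpha_jk_j=0$, and put

$$x=\sum_{j\in I}\alpha_jk_j=-\sum_{j\notin I}\alpha_jk_j.$$

Then $u_i(x)<0$ for $i\in I$ and $u_i(x)>0$ for $i\notin I$. This gives $\sum_i\beta_iu_i(x)<0$, a contradiction.

Hence any $m$ of the $u_i$ are linearly independent, and after positive rescaling $\sum_iu_i=0$. In particular $u=(u_0,\dots,u_m)$ is injective. On the standard simplex $\Delta\subseteq\mathbb R^{m+1}$ define the concave map

$$W(t)=t+\eta\,u\Big(P\Big(\sum_it_iy_i\Big)\Big).$$

For small $\eta>0$, the signs of the $u_i$ show that $W$ sends each vertex into $\Delta$. By concavity, $W(\Delta)\subseteq\Delta$. Theorem 9 gives a fixed point $t$, and then $0\in P(\sum_it_iy_i)$. □

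## 5. A weak form of concavity

Balaj and Luc solve their weak mixed problem [1, Theorem 14] under a two-map version of (1).

**Definition 3** ([1]). Let $P_1,P_2:Y\rightrightarrows\mathbb R^m$. The map $P_1$ is *$P_2$-concave* if

$$P_1\Big(\sum_i\lambda_iy_i\Big)\subseteq\sum_i\lambda_iP_2(y_i)$$

for all finite convex combinations of points $y_i\in Y$ with positive coefficients.

This condition implies $P_1(y)\subseteq P_2(y)$ for all $y$, and it holds whenever some concave map lies between $P_1$ and $P_2$. For convex values it already gives the KKM property, with no continuity assumption. In particular, the failure in Theorem 6 requires nonconvex values.

**Proposition 15.** *Let $Y$ be a convex subset of a Euclidean space. Suppose that $P_1$ has nonempty values and is $P_2$-concave, and that $P_2$ has compact convex values. Then $P_2$ has the KKM property.*

**Proof.** Fix a polytope $\Pi\subseteq Y$. For $y\in\Pi$ and $u\in\mathbb R^m$ put

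$$h(y,u)=\max_{z\in P_2(y)}\langle u,z\rangle,\qquad g(y,u)=\inf\sum_i\lambda_ih(y_i,u),$$

where the infimum runs over all representations of $y$ as a convex combination of points $y_i\in\Pi$. For $z\in P_1(y)$ we have $\langle u,z\rangle\le g(y,u)\le h(y,u)$. So the convex function $g(\cdot,u)$ is finite, and it is upper semicontinuous by (F3). The map

$$P(y)=\{z:\ \langle u,z\rangle\le g(y,u)\text{ for all }u\in\mathbb R^m\}$$

therefore has closed graph and convex values, and $P_1(y)\subseteq P(y)\subseteq P_2(y)$ on $\Pi$.

The range of $P$ is bounded, since $g(\cdot,u)$ does not exceed the largest value of $h(\cdot,u)$ at a vertex of $\Pi$. Hence $P$ is upper semicontinuous with nonempty compact convex values. The conclusion follows from (F1) and (F2). □

Without convex values, neither Theorem 9 nor the positive part of Theorem 6 extends to this setting, even on an interval.

**Example 16.** Let $Y=[-1,1]$, $\eta=1/20$ and

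$$P_2(y)=\{z\in Y:|z-y|\ge\eta\},\qquad P_1(y)=\begin{cases}\{-1/2\}&\text{if }y\ge0,\\ \{1/2\}&\text{if }y<0.\end{cases}$$

We check that $P_1$ is $P_2$-concave. By symmetry it suffices to consider a convex combination $\sum_i\lambda_iy_i\ge0$. Put $I=\{i:y_i\le-1/4\}$ and $\alpha=\sum_{i\in I}\lambda_i$. From $0\le-\alpha/4+1-\alpha$ we get $\alpha\le4/5$.

For $i\in I$, at least one of the points $-1/2\pm\eta$ lies in $P_2(y_i)$; call it $z_i$. For $i\notin I$, give $z_i$ the common value $z'$ determined by $\sum_i\lambda_iz_i=-1/2$. Then $|z'+1/2|\le4\eta$, so $-1<z'\le-1/4-\eta$. Thus $z'\in P_2(y_i)$ for all $i\notin I$, as required.

The map $P_2$ has compact graph but no fixed point. It also lacks the KKM property. Indeed, it is $P_2$-KKM, because each set $\{y\in Y:z\notin P_2(y)\}$ is an interval, and its compact values have empty intersection.

Finally, $P_2$ has no concave submap with nonempty values. Taking closures of the values of such a submap would give a concave map without fixed points, contrary to Theorem 9. So the condition of Definition 3 is strictly weaker than the existence of a concave map between $P_1$ and $P_2$.
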